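\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand\X{\mathcal{X}}
\newcommand\cH{\mathcal{H}}
\newcommand\pa{\mathrm{pa}}
\newcommand\KL{\mathrm{KL}}
\newcommand\poly{\mathrm{poly}}

\title{Learning Polytrees without Knowing the Skeleton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of learning a discrete polytree distribution with $p$ variables, alphabet $\X$ and in-degree at most $d$. Efficient algorithms that return a polytree have so far needed either the undirected skeleton or a nondegeneracy assumption that makes the skeleton recoverable. We show that neither is necessary. Our algorithm uses $\tilde O(p|\X|^{d+1}/\epsilon)$ samples, runs in polynomial time for every fixed $d$, and returns a polytree of in-degree at most $d$ within KL divergence $\epsilon$ of the true distribution. It assumes neither faithfulness nor positivity. This answers a question of Choo, Yang, Bhattacharyya and Canonn\'e. The sample size matches their bound for a known skeleton, and its dependence on $p$ and $\epsilon$ is optimal up to logarithmic factors.
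\end{abstract}

\section{Introduction}

A polytree is a Bayesian network whose skeleton, the graph obtained by forgetting edge directions, is a forest. Polytrees allow exact inference by message passing, as trees do, and they can also describe several independent causes acting on one effect. A polytree in which every node has at most $d$ parents is called a $d$-polytree.

Given samples from a $d$-polytree distribution $P$, we would like to find a $d$-polytree distribution close to $P$. This is the proper learning problem in the realizable setting. For $d=1$ it is solved by the Chow--Liu algorithm \cite{CL,BGPTV,DP}. For $d\geq 2$, Choo, Yang, Bhattacharyya and Canonne \cite{CYBC} asked whether $d$-polytrees are computationally hard to learn in this setting, and gave an efficient proper learner for the case in which the skeleton is supplied. We solve the problem without the skeleton.

\begin{thm}\label{thm:main}
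Let $P$ be any $d$-polytree distribution on $\X^p$, where $d\geq1$ and $p,|\X|\geq2$. There is an algorithm that, given $d$, $\delta$ and $n\geq2$ i.i.d.\ samples, runs in time $p^{d+O(1)}\poly(n,|\X|^d)$ and outputs a $d$-polytree distribution $Q$ such that, with probability at least $1-\delta$,
\[
\KL(P\|Q)\leq \poly(d)\,p\log^3p\,\log(n|\X|)\,\frac{|\X|^{d+1}\log n+\log(p/\delta)}{n}.
\]
In particular, $n=\tilde O\big(p(|\X|^{d+1}+\log\frac1\delta)/\epsilon\big)$ samples give $\KL(P\|Q)\leq\epsilon$.
\end{thm}

Here $\tilde O$ hides logarithmic factors and a polynomial in $d$. At least $\Omega(p/\epsilon)$ samples are necessary, even for binary variables with $d=2$ and a known skeleton \cite{CYBC}. The following example shows why the usual ways of finding a skeleton do not work.

\begin{example}\label{ex}
Let $X_1,\dots,X_4$ be independent fair bits.
\begin{enumerate}
\item Let $Y$ be a noisy copy of $X_1\oplus X_2$. The variables $X_1,X_2,Y$ are pairwise independent, so pairwise statistics reveal no edge. Any of the three can serve as the child of the other two. Inside a larger polytree, the right choice may be determined by distant nodes.
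\item Let $A=X_1\wedge X_2$, $B=X_3\wedge X_4$ and $Z=(A,B)$. This is a $2$-polytree. Since $A$ is a function of $Z$, it is independent of everything else given $Z$, so it looks like a leaf below $Z$. If we treat it as one, $Z$ is left with the three parents $X_1,X_2,B$.
\end{enumerate}
\end{example}

Sampling adds a third difficulty. Dependences near the detection threshold can be reported inconsistently by different tests, and small errors can accumulate along a long path.

Our algorithm does not try to identify the true graph. For each node $y$, it first divides the other nodes into groups that are nearly independent given $y$. It then searches for small pieces of network, called cores, each of which proposes a node together with a tree of ancestors. A fixed point computation discards the cores that would leave some node impossible to place later. The output is assembled from the surviving cores by a recursion of logarithmic depth. Cores may overlap and may disagree with each other. We resolve overlaps in favor of ancestors, and we require each core to carry short certificates of consistency. As a result, every independence statement that we use follows from only $O(\log^2p)$ tests.

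\subsection{Relation to Prior Work}

Rebane and Pearl \cite{RP} recover a nondegenerate polytree from exact probabilities. Finite sample guarantees for recovering the structure are given in \cite{GA}, and for Gaussian polytrees in \cite{WGTAB}. They depend on lower bounds on the strength of the dependences, which Theorem~\ref{thm:main} does not need.

The closest result is that of \cite{CYBC}, which uses $\tilde O(p|\X|^{d+1}/\epsilon)$ samples when the skeleton is known. The same paper recovers the skeleton under a strong form of the data processing inequality. The algorithms of \cite{BGJSV} also handle misspecified models and chordal skeletons, but for polytrees with $d\geq2$ they again take the skeleton as input. For an arbitrary distribution, finding the best $2$-polytree is NP-hard, even approximately \cite{Das}; see \cite{HSS} for recent algorithms for score-based polytree learning. Our theorem shows that this hardness disappears when the model is correct.

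The moral graph of a $d$-polytree has treewidth at most $d$, so one could also try the algorithms for thin junction trees in \cite{NB,CG}. Their PAC guarantees assume strong connectivity, and a junction tree need not correspond to any polytree.

Several of our tools are known. Maximizing a conditional independence test over extra conditioning nodes, to expose dependences that cancel, is used in \cite{BMS,WSN}. Chechetka and Guestrin \cite{CG} partition the nodes by tests on small sets and bound the information between large sets by these tests. Lemma~\ref{lem:local} is a version of their bound that scales with the sizes of the two sets. Lemma~\ref{lem:split} is the classical balancing of expression trees \cite{Brent}, and Lemma~\ref{lem:conc} uses the likelihood argument of \cite{BC}.

Section~\ref{sec:prelim} collects notation and two lemmas on trees. Section~\ref{sec:tests} describes the tests, Section~\ref{sec:alg} the algorithm, and Section~\ref{sec:complexity} its analysis. The longer proofs are in the appendices.

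\section{Preliminaries}\label{sec:prelim}

We write $a\lesssim b$, or $a=O_d(b)$, if $a\leq\poly(d)\,b$. Logarithms are natural unless a base is shown. Arithmetic operations and logarithms have unit cost. The elements of $V=\{1,\dots,p\}$ are called \emph{nodes}, and the elements of auxiliary trees are called \emph{vertices}.

\subsection{Polytrees}

Fix a $d$-polytree $G$ with $P(x)=\prod_vP(x_v|x_{\pa(v)})$. We may assume that $G$ is connected, since we can join its trees by edges into parentless nodes that ignore their new parent. The parents of any node are mutually independent.

The \emph{factor tree} joins each family $\{v\}\cup\pa(v)$ to the nodes it contains. We say that $y$ \emph{cuts} $i$ from $j$ if $y$ is an interior node of the path from $i$ to $j$ in the factor tree. Sets that $y$ cuts from each other are independent given $X_y$.

For an edge $y\to v$, the \emph{branch} $B(y\to v)$ is the set of nodes that remain connected to $y$ when this edge is deleted. Then $y$ cuts the rest of this branch from its complement. Let $D(y)$ consist of the nodes other than $y$ that lie in no branch $B(q\to y)$, $q\in\pa(y)$. These are the nodes whose path from $y$ in the skeleton starts with an outgoing edge, and $y$ cuts them from its parents.

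If $Q$ is a Bayesian network with parent sets $\widehat\pa(v)$, then
\begin{equation}\label{eq:kl}
\KL(P\|Q)=\sum_vH(X_v|X_{\widehat\pa(v)})-H(X)+\sum_v\mathrm{E}\,\KL\big(P_v(\cdot|X_{\widehat\pa(v)})\,\|\,Q_v(\cdot|X_{\widehat\pa(v)})\big).
\end{equation}

\subsection{Screening}

We abbreviate $I(X_A;X_B|X_C)$ to $I(A;B|C)$, and similarly for entropies. A hat denotes the empirical version. We add a dummy node $0$ with $X_0$ constant. Two consequences of the chain rule are used throughout:
\begin{align}
I(A;B|C)&\leq I(A;y|C)+I(A;B|C,y),\label{eq:move}\\
I(A;B|C,C',y)&\leq I(A\cup C;B\cup C'|y).\label{eq:absorb}
\end{align}

\begin{definition}
A node $y\in V\cup\{0\}$ \emph{screens} $A\subset V$ \emph{at rate} $\rho$ if $I(T;T'|y)\leq\rho(|T|+|T'|)$ for all $T\subset A$ and $T'\subset V\setminus A$.
\end{definition}

\subsection{Balanced Derivations}

In a rooted tree, the \emph{segment} $(a,b)$ is the subtree of $a$ with the subtree of a proper descendant $b$ removed. We allow $b$ to be absent, and then write $(a,\bot)$. To \emph{split} $(a,b)$, choose a vertex $c$ in it, which must be an ancestor of $b$ if $b$ is present. Let $c'$ be the child of $c$ toward $b$, with $c'=\bot$ if $b=\bot$. Removing $c$ leaves the segments $(a,c)$, $(c',b)$ and $(e,\bot)$ for the other children $e$ of $c$. The first is omitted if $c=a$, and the second if $c'=b$. Put
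\[
\lambda=2\lceil\log_2p\rceil+2,\qquad L=4\lambda.
\]

\begin{lem}\label{lem:split}
Give the vertices of a rooted tree weights in $\{0,1\}$ with sum at most $p$. Starting from the whole tree, we can split segments of positive weight recursively so that none is left after $\lambda$ levels.
\end{lem}

Now consider a finite set of states, a list of rules $\sigma\to(\sigma_1,\dots,\sigma_k)$ with $0\leq k\leq d$, and a binary relation $R$ on states. A \emph{derivation} is a finite rooted tree of states in which every vertex, with its children, forms a rule. It is \emph{$\ell$-coherent} if, whenever $b$ is a proper descendant of $a$, there is a sequence $a=c_0,c_1,\dots,c_r=b$ with $r\leq\ell$, each a descendant of the one before, such that $R(c_{k-1},c_k)$ holds for all $k$.

\begin{lem}\label{lem:search}
There is an algorithm, running in time $\poly(p,\#\text{states})\cdot\#\text{rules}$, that returns either ``none'' or an $L$-coherent derivation with a given root state and at most $p$ vertices. It returns a derivation whenever a $1$-coherent one with that root state and at most $p$ vertices exists.
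\end{lem}

Both lemmas are proved in Appendix~\ref{app:trees}.

\section{Tests and Concentration Results}\label{sec:tests}

Define $N=(p+1)^{2d+2}(n+1)^{2|\X|^{d+1}}$ and
\[
\eta=\frac{2\log(N/\delta)+4}{n},\qquad\Lambda=2+\log\big(n^2|\X|^{d+2}\big),\qquad\tau=\Lambda\eta.
\]
A \emph{cover} of a set $J\subset V$ with $|J|\leq d+2$ is a pair $\mu=(J_1,J_2)$ with union $J$ and $|J_1|,|J_2|\leq d+1$. Let $\kappa(\mu)=I(J_1;J_2|J_1\cap J_2)$. To \emph{smooth} an empirical table, conditional or not, we mix it with the uniform table, giving the latter weight $1/n$. Rows that were never observed are taken to be uniform.

\begin{lem}\label{lem:conc}
With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item If $\mu,\mu_0$ are covers of the same set and $\kappa(\mu_0)=0$, then $\hat\kappa(\mu)-\hat\kappa(\mu_0)\geq\kappa(\mu)/\Lambda-\eta$.
\item For every node $v$ and set $S$ of at most $d$ other nodes, the smoothed table $Q_v$ of $X_v$ given $X_S$ satisfies $\mathrm{E}\,\KL(P_v(\cdot|X_S)\|Q_v(\cdot|X_S))\leq\tau$.
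\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:conc}.
\end{proof}

From now on we work on this event. Outside it, the algorithm may abort and output the uniform distribution.

For $y\in V$, define a graph $\cH_y$ on $V\setminus\{y\}$ by joining $i$ and $j$ if
\begin{equation}\label{eq:test}
\max_{F}\Big[\min_{F_1,F_2}\hat I(F_1;F_2|y)-\min_{z\in F}\hat I(y;F|z)\Big]>\eta.
\end{equation}
Here $F$ ranges over the sets of at most $d+1$ nodes that contain $i$ and $j$, and $(F_1,F_2)$ over the partitions of $F\setminus\{y\}$ with $i\in F_1$ and $j\in F_2$. The second term cancels the empirical entropy of $F\cup\{y\}$, which is why the sample size involves $|\X|^{d+1}$ rather than $|\X|^{d+2}$. Let $K_y(i)$ be the component of $i$ in $\cH_y$, with the conventions $K_y(0)=\emptyset$ and $K_0(i)=V$. A set $\Pi$ of at most $d$ nodes \emph{passes the independence test} if $\hat I(q;\Pi\setminus\{q\})\leq\eta$ for all $q\in\Pi$.

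Screening can be checked on small sets.

\begin{lem}\label{lem:local}
Let $y\in V\cup\{0\}$ and $A\subset V$. Suppose that $I(i;j|y,T)\leq\beta$ whenever $i\in A$, $j\in V\setminus A$, and $\{i,j\}\cup T$ lies in a set $F\subset V$ with $|F|\leq d+1$ and $\min_{z\in F}I(y;F|z)=0$. Then $y$ screens $A$ at rate $8d^2\beta$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:screen}.
\end{proof}

\begin{prop}\label{prop:tests}
\begin{enumerate}
\item If $y$ cuts $i$ from $j$, then $K_y(i)\neq K_y(j)$.
\item Each $y\in V$ screens every union of components of $\cH_y$ at rate $O_d(\tau)$.
\item Every set $\pa(v)$ passes the independence test. If $\Pi$ passes, then $I(q;\Pi\setminus\{q\})\leq2\tau$ for all $q\in\Pi$.
\end{enumerate}
\end{prop}
\begin{proof}
The two terms in \eqref{eq:test} are minima of $\hat\kappa$ over covers of $F\cup\{y\}$, of the forms $(F_1\cup\{y\},F_2\cup\{y\})$ and $(F,\{z,y\})$ respectively. If $y\in F$, the second minimum is zero.

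If $y$ cuts $i$ from $j$, then for every $F$ some cover of the first form has $\kappa=0$. By Lemma~\ref{lem:conc}, the bracket is at most $\eta$. So every edge of $\cH_y$ stays within a component of the factor tree with $y$ deleted, which proves (1).

Suppose that $i,j$ are not adjacent and that $F$ is as in Lemma~\ref{lem:local}. Then some cover of the second form has $\kappa=0$. By Lemma~\ref{lem:conc}, some partition has $I(F_1;F_2|y)\leq2\tau$. Now \eqref{eq:absorb} and Lemma~\ref{lem:local} give (2). For (3), compare the covers $(\{q\},\Pi\setminus\{q\})$ and $(\Pi,\Pi)$ in both orders.
\end{proof}

\section{Our Algorithm}\label{sec:alg}

\subsection{Cores and Routes}

For each $y\in V$ we maintain a set $\Gamma(y)\subset V\setminus\{y\}$. Informally, it contains the nodes that can be placed without giving $y$ another parent. We set $\Gamma(0)=V$.

A core is a proposal for a child of a node $s$, together with that child's other ancestors. The children of a vertex in the core represent its proposed \emph{parents} in the polytree.

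\begin{definition}\label{def:core}
Let $s\in V\cup\{0\}$ and $u\in V\setminus\{s\}$. A \emph{core} with \emph{tail} $s$ and \emph{target} $u$ is a rooted tree whose vertices $c$ have labels $y_c\in V\setminus\{s\}$. The vertices of one path starting at the root are \emph{marked}, and the label of the last of them is the \emph{exit}. The \emph{scope} of $c$ is
\[
A_c=\begin{cases}
K_s(u)&\text{if $c$ is the root},\\
V\setminus K_{y_c}(s)&\text{if $c$ is marked and is not the root},\\
V\setminus(K_{y_c}(s)\cup K_{y_c}(u))&\text{if $c$ is unmarked}.
\end{cases}
\]
Let $\Pi_c$ be the set of labels of the children of $c$, together with $s$ if $c$ is the root and $s\neq0$. We require the following.
\begin{enumerate}
\item[(C1)] Marked vertices have $u\in A_c$, and unmarked vertices have $y_c\neq u$. If $s=0$, the root has label $u$ and is the only marked vertex.
\item[(C2)] A vertex and its children have distinct labels. The set $\Pi_c$ has at most $d$ elements and passes the independence test.
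\item[(C3)] If a node of $A_c\setminus\{y_c\}$ is not in the scope of a child of $c$, then it belongs to $\Gamma(y_c)$ and to none of the sets $K_{y_c}(q)$, $q\in\Pi_c$.
\item[(C4)] The tree is $L$-coherent for the relation $R(c,e)$: ``$c$ is the root or $y_e\in A_c$.''
\end{enumerate}
A \emph{route} from $s$ to $u$ is a sequence $s=x_0,x_1,\dots,x_k=u$, in which $u$ occurs only at the end, together with a core with tail $x_{m-1}$, target $u$ and exit $x_m$ for each $m$. The path $x_0,\dots,x_{k-1}$ must be $L$-coherent for the relation $R(x,x')$: ``$x\notin K_{x'}(u)$.''
\end{definition}

We search for routes with two uses of Lemma~\ref{lem:search}. First we search for a core for each tail, target, root label and exit. A state records a label, a mark and whether the vertex is the root. The marking, the exit and (C1)--(C3) are conditions on a vertex and its children, so they define the rules. Then we search for a route, using the rule $x\to(x')$ if a core with tail $x$ and exit $x'\neq u$ was found, and the rule $x\to()$ if one with exit $u$ was found.

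\begin{algorithm}[h]
\caption{FindRoutes}\label{alg:routes}
\begin{algorithmic}
\STATE $\Gamma(y)=V\setminus\{y\}$ for all $y\in V$
\REPEAT
\STATE for all $s\in V\cup\{0\}$ and $u\in\Gamma(s)$, search for a route from $s$ to $u$
\STATE remove $u$ from $\Gamma(s)$ whenever $s\neq0$ and the search failed
\UNTIL{nothing is removed}
\STATE store the routes of the last pass
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:routes}
Algorithm~\ref{alg:routes} stores a route from $s$ to $u$ for every $s\in V\cup\{0\}$ and every $u$ in the final set $\Gamma(s)$.
\end{prop}
\begin{proof}
Suppose that $D(y)\subset\Gamma(y)$ for all $y$, as is true initially. We show that the search succeeds if $s=0$ or $u\in D(s)$. The inclusions are then preserved, and the proposition follows from the stopping rule.

If $s\neq0$, let $s\to h$ be the first edge of the path from $s$ to $u$ in $G$. If $s=0$, let $h=u$. Label the root by $h$ and its children by $\pa(h)\setminus\{s\}$. Recursively, label the children of any other vertex with label $y$ by $\pa(y)$. All labels are distinct, so there are at most $p$ vertices. Mark those whose labels lie on the path from $h$ to $u$.

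Let a nonroot vertex $c$ have label $y$, and let the vertex above it have label $v$. The branch $B(y\to v)$ does not contain $s$, and it contains $u$ exactly when $c$ is marked. By Proposition~\ref{prop:tests}(1), it is contained in $A_c$. It also contains all labels below $c$. This gives (C1) and $1$-coherence, and Proposition~\ref{prop:tests}(3) gives (C2). A node as in (C3) lies in no branch of a parent of $y_c$; at the root we also use that $B(s\to h)$ is disjoint from $K_s(u)$. Hence it lies in $D(y_c)$, and (C3) follows. By Lemma~\ref{lem:search}, some core with the same tail, target and exit $x$ is found.

If $x\neq u$, the path to $u$ leaves $x$ by an outgoing edge, so $u\in D(x)$ and we can repeat the construction from $x$. The resulting tails appear in order along the path, and each cuts the earlier ones from $u$. They form a $1$-coherent sequence, so a route is found.
\end{proof}

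The stored routes need not agree with $G$. From here on we use only Definition~\ref{def:core}.

\subsection{Building a Plan}

A \emph{plan} is a rooted tree in which each vertex $a$ carries a set $U_a\subset V$. In a finished plan, $U_a$ is the disjoint union of the sets of the children of $a$ and at most one further node $v_a$, which is \emph{placed} at $a$. A vertex is either \emph{down}, with a tail $t_a\notin U_a$, or \emph{up}, with an output $o_a\in U_a\cup\{0\}$. We put $o_a=0$ at down vertices and $t_a=0$ at up vertices, and we denote a down vertex by $(U_a,t_a)$. The plan is grown from the root $(V,0)$ by the following operations.

\paragraph{Applying a core.}
For a nonroot vertex $c$ of a core, let $\bar A_c$ be the union of the scopes of $c$ and its descendants. Then $y_c\in\bar A_c$ and $s\notin\bar A_c$. Also, $u\in\bar A_c$ exactly when $c$ is marked. Say that $e$ \emph{points to} a sibling $e'\neq e$ if $y_{e'}\in\bar A_e$. The union of the sets $\bar A_e$ along a directed cycle of this relation is a \emph{cycle set}. Let $O$ be the union of all cycle sets of the core.

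Let $(M,s)$ be a leaf of the plan with $M\subset K_s(u)\setminus O$. Identify it with the root of the core, and add the other core vertices as up vertices. Process each core vertex $c$, starting from the root, as follows.
\begin{enumerate}
\item Order its children $e_1,e_2,\dots$. Those on no cycle come first, arranged so that $e$ precedes $e'$ whenever $e$ points to $e'$.
\item Put $U_{e_m}=(U_c\cap\bar A_{e_m})\setminus\bigcup_{l<m}\bar A_{e_l}$. The output of $e_m$ is its label if that label is in $U_{e_m}$, and $0$ otherwise.
\item If $y_c\in U_c\setminus\bigcup_m\bar A_{e_m}$, place $y_c$ at $c$.
\item Give the other nodes of $U_c$ to a new down child of $c$ with tail $y_c$, called the \emph{remainder} of $c$.
\end{enumerate}
Children on a cycle receive empty sets. By (C3), the remainder of $c$ is contained in $\Gamma(y_c)$. If $u\in M$, then $u$ follows the marked path. It is placed if the exit is $u$, and otherwise it ends in the remainder of the last marked vertex.

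\paragraph{Rounds.}
A \emph{round} takes a leaf $(S_0,x_0)$ with $S_0\subset\Gamma(x_0)$ and a target $u\in S_0$, and follows the stored route $x_0,\dots,x_k$. Let $O_m$ be the set $O$ of its $m$th core. For $m=1,\dots,k$, we expand the leaf $(S_{m-1},x_{m-1})$.
\begin{itemize}
\item If $u\in O_m$, give it the children $(S_{m-1}\cap O_m,0)$ and $(S_{m-1}\setminus O_m,x_{m-1})$, and end the round.
\item Otherwise let $M_m=(S_{m-1}\cap K_{x_{m-1}}(u))\setminus O_m$. Give it the children $(S_{m-1}\setminus M_m,x_{m-1})$ and $(M_m,x_{m-1})$, and apply the $m$th core to the second. Let $(S_m,x_m)$ be the remainder of the last marked vertex.
\end{itemize}
The first case cannot occur when $x_0=0$, by (C1). So $u$ is placed after at most two rounds.

We call the root, and every down leaf present at the end of a round or of a pass through the main loop below, a \emph{job}. A job keeps this name after it is expanded. Every job $(U,t)$ satisfies $U\subset\Gamma(t)$, so the required routes are available.

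\begin{algorithm}[h]
\caption{BuildPlan}\label{alg:plan}
\begin{algorithmic}
\WHILE{some job $(U,t)$ with $U\neq\emptyset$ is a leaf}
\STATE find $F\subset V$, $|F|\leq d+1$, such that each $F$-class contains at most $|U|/2$ nodes of $U$
\FOR{$u\in F\cap U$}
\STATE until $u$ is placed, run a round with target $u$ on the leaf containing $u$
\ENDFOR
\STATE divide each resulting down leaf into its intersections with the $F$-classes
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Here two nodes $i,j\notin F$ are in the same \emph{$F$-class} if $K_f(i)=K_f(j)$ for all $f\in F$. The last step splits off one class at a time, creating two children each time and keeping the tail.

A suitable $F$ exists. Take a centroid of the factor tree for the counting measure on $U$. If it is a node, let $F$ consist of that node, and if it is a family, let $F$ be that family. By Proposition~\ref{prop:tests}(1), each $F$-class lies in one component of the factor tree with the centroid deleted. Each pass therefore replaces a job by jobs of at most half its size. Every node is eventually placed, and each path from the root of the plan meets $O_d(\log p)$ rounds and jobs.

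\subsection{Reading Off the Polytree}

Each placed node $v_a$ receives a \emph{final} edge from every nonzero output of an up child of $a$. Let $Y_a$ be the set of these outputs. If $t_a\neq0$, then $v_a$ also receives a \emph{provisional} edge from $t_a$.

We then process the plan from the leaves to the root. At a vertex $a$, consider each provisional edge that ends in $U_a$. If its source is in $U_a$, it becomes final. Otherwise, if $a$ is a job, an up vertex or a child of an up vertex, its source is replaced by $t_a$; when $t_a=0$, this means that the edge is deleted. In all other cases it is unchanged. Let $\hat G$ be the resulting graph. The output $Q$ is the network on $\hat G$ with smoothed empirical tables.

\begin{lem}\label{lem:forest}
$\hat G$ is a $d$-polytree.
\end{lem}
\begin{proof}
The in-degrees are at most $d$ by (C2). We claim that, after $a$ is processed, the final edges on $U_a$ form a forest in which each tree receives at most one provisional edge. Note that no provisional edge survives at an up vertex.

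Start with the forests of the up children of $a$. The node $v_a$, if present, is joined to at most one node of each and brings at most one provisional edge. If $a$ has two down children, one of them is a job with tail $t_a$ or $0$. Add that child next. Its provisional edges start outside $U_a$, so they stay provisional. At most one down child is left, and its provisional edges start outside its own set. Each of them that becomes final attaches one tree to the part already assembled and uses up the only provisional edge of that tree. This proves the claim, and the lemma is the claim at the root.
\end{proof}

\section{Sample Complexity and Computational Complexity}\label{sec:complexity}

The first lemma says that the plan describes approximate independences of $P$.

\begin{lem}\label{lem:plan}
The following hold for some $\rho\lesssim\tau\log^2p$.
\begin{enumerate}
\item[(P1)] If $a$ is down, $t_a$ screens $U_a$ at rate $\rho$.
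\item[(P2)] If $a$ is up, $o_a$ screens $U_a$ at rate $\rho$.
\item[(P3)] If $c$ is an up child of $a$ and $Y$ is the set of outputs of its other up children, then $I(o_c;Y,t_a)\leq\rho$.
\item[(P4)] If $b$ is an up descendant of a down vertex $a$, then $I(o_b;t_a)\leq\rho$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:screen}.
\end{proof}

The plan may be deep, but these errors add up with only a logarithmic loss.

\begin{lem}\label{lem:sum}
Summing over the vertices at which a node is placed,
\[
\sum_aH(v_a|Y_a,t_a)\leq H(V)+O_d(\rho\,p\log p).
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:sum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:forest}, $Q$ is a $d$-polytree distribution. Suppose that the source $x$ of the provisional edge into $v_b$ is replaced at a vertex $a$. Then $x\notin U_a$ and $\{v_b\}\cup Y_b\subset U_a$.

We claim that $t_a$ screens $U_a$ at rate $\rho$. If $a$ is down, this is (P1). If $a$ is up, the edge came through the remainder of $a$, where its source was set to the label of $a$. That label is therefore outside $U_a$. So $o_a=0=t_a$, and (P2) applies. Hence
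\[
H(v_b|Y_b,t_a)-H(v_b|Y_b,x)\leq I(v_b;x|Y_b,t_a)\leq I(\{v_b\}\cup Y_b;x|t_a)\lesssim\rho.
\]
A provisional edge does not survive the first up vertex that it meets, and it meets $O_d(\log p)$ jobs. So its source is replaced $O_d(\log p)$ times. Combining this with \eqref{eq:kl}, Lemma~\ref{lem:sum} and Lemma~\ref{lem:conc}(2) gives
\[
\KL(P\|Q)\lesssim\rho\,p\log p+p\tau\lesssim\tau\,p\log^3p,
\]
which is the stated bound.

The tests involve $O(p^{d+2})$ pairs $(y,F)$. Algorithm~\ref{alg:routes} makes at most $p^2$ passes, each with $p^{O(1)}$ searches over $p^{d+O(1)}$ rules. Algorithm~\ref{alg:plan} runs at most $2p$ rounds, each with at most $p$ cores of at most $p$ vertices, and it finds each set $F$ by enumeration. The total time is $p^{d+O(1)}\poly(n,|\X|^d)$.
\end{proof}

We have not optimized the logarithmic factors or the additive constant in the exponent of the running time. An exponent $o(d)$ seems unlikely. Uniform bits together with a noisy parity of $d$ of them form a $d$-polytree, so such an algorithm would learn sparse noisy parities in time $p^{o(d)}$.

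\appendix

\section{Balanced Derivations}\label{app:trees}

\subsection{Proof of Lemma~\ref{lem:split}}

Let $(a,b)$ have weight $w>0$. Among the allowed vertices $c$ for which $(c,b)$ has weight greater than $w/2$, choose a lowest one. Then $(a,c)$ and $(c',b)$ have weight at most $w/2$. If $b=\bot$, so do all the segments $(e,\bot)$. If $b\neq\bot$, the segments $(e,\bot)$ are halved by the next split. The largest weight is thus halved every two levels.\qed

\subsection{Proof of Lemma~\ref{lem:search}}

A \emph{partial derivation} may have one leaf, its \emph{hole}, at which no rule is applied. For $k=1,\dots,\lambda$, each root state, and each hole state or $\bot$, we store a smallest partial derivation with at most $p$ vertices that can be assembled as follows. Apply a rule at a vertex $c$. Make $c$ the root, or put it in the hole of an entry of level less than $k$. Continue each child of $c$ by an entry of level less than $k$, or leave it as a hole, so that there is at most one hole in total. Require $R$ between $c$ and each of its children, and between the root and the hole. This table can be filled in the stated time.

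We claim that, in an entry of level $k$, the root reaches every vertex in at most $2k$ steps of $R$, and every ancestor of the hole reaches the hole in at most $2k$ steps. Indeed, the root reaches each child of $c$ in at most two steps, $c$ reaches the hole in at most two steps, and induction covers the rest. It follows in the same way that every vertex reaches each of its descendants in at most $4k$ steps: either both lie in one smaller entry, or we pass through $c$. So entries without a hole are $L$-coherent.

Finally, split a $1$-coherent derivation by Lemma~\ref{lem:split}, with all weights equal to one. Each split is an allowed assembly. By induction, for each segment the table has an entry with the same root and hole states and no more vertices.\qed

\section{Screening}\label{app:screen}

\subsection{Proof of Lemma~\ref{lem:local}}

Let $T\subset A$ and $T'\subset V\setminus A$ be nonempty, and let $Z=(T\cup T'\cup\{y\})\setminus\{0\}$. Take the smallest subtree of the factor tree that contains $Z$. Form $\bar Z$ by adding to $Z$ the nodes of degree at least three in this subtree, and the neighbors in the subtree of its families of degree at least three. The degrees that are at least three sum to at most three times the number of leaves, so $|\bar Z|\leq4|Z|$.

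Deleting $\bar Z$ from the subtree leaves single families and paths with two ends. Summing out the other variables, we see that $X_{\bar Z}$ factorizes over a factor tree with at most $|\bar Z|$ factors $F$, each a pair or a subset of a family. Root this tree at $r=y$, or at any node $r$ if $y=0$. Let $z_F$ be the node of $F$ nearest the root. Then $I(y;F|z_F)=0$, and
\begin{align*}
H(\bar Z|y)&=H(r|y)+\sum_FH(F|z_F,y),\\
H(\bar Z\cap A|y)&\leq H(\{r\}\cap A|y)+\sum_FH(F\cap A\,|\,\{z_F\}\cap A,y).
\end{align*}
Add the corresponding inequality for $V\setminus A$ and subtract the equality. This gives
\[
I(T;T'|y)\leq I(\bar Z\cap A;\bar Z\setminus A|y)\leq\sum_FI(F\cap A;F\setminus A|y).
\]
By the chain rule each term is at most $d^2\beta$, and there are at most $8(|T|+|T'|)$ terms.\qed

\subsection{Chains}

Say that $y\in V$ \emph{separates} $i$ from $j$ if they lie in different components of $\cH_y$. Say that $0$ separates them if some cycle set contains exactly one of them. An \emph{$i$-chain} from $j$ to $z$ is a sequence $j=j_0,j_1,\dots,j_r=z$ in which $j_k$ separates $i$ from $j_{k-1}$. Only the last term may be $0$. If $z\neq0$, then \eqref{eq:move}, \eqref{eq:absorb} and Proposition~\ref{prop:tests}(2), applied at each step, give
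\begin{equation}\label{eq:chain}
I(i;j|C)\leq I(i;z|C)+O_d\big((r+L)\tau\big)\qquad\text{whenever }|C|\leq d+1.
\end{equation}
Part (3) of the next lemma extends \eqref{eq:chain} to $z=0$, in which case $I(i;z|C)=0$.

\begin{lem}\label{lem:closure}
Let $c$ be a nonroot vertex of a core.
\begin{enumerate}
\item If $i\notin\bar A_c$ and $j\in\bar A_c$, there is an $i$-chain from $j$ to $y_c$ with at most $L+1$ steps.
\item $y_c$ screens $\bar A_c$ at rate $O_d(L\tau)$.
\item $0$ screens every cycle set at rate $O_d(L\tau)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $j\in A_e$, where $e$ is in the subtree of $c$, and take the sequence $c=c_0,\dots,c_r=e$ given by (C4). In the list $j,y_{c_r},\dots,y_{c_0}$, the term preceding $y_{c_k}$ lies in $A_{c_k}$, while $i$ does not. Since $A_{c_k}\setminus\{y_{c_k}\}$ is a union of components of $\cH_{y_{c_k}}$, deleting consecutive repetitions gives an $i$-chain. This proves (1). Part (2) follows from \eqref{eq:chain} with $y_c\in C$ and Lemma~\ref{lem:local}.

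Let $W$ be a cycle set, $i\notin W$ and $j\in W$. Applying (1) repeatedly, backward around the cycle, gives an $i$-chain of length $O_d(L)$ from $j$ to the label of any vertex on the cycle. So each such label screens $W$ at rate $O_d(L\tau)$. Let $q,q'$ be two of them. For $T\subset W$ and $T'\subset V\setminus W$,
\[
I(T;T')\leq I(T;T'|q)+I(q;T'|q')+I(q;q'),
\]
and $I(q;q')\leq2\tau$ by (C2). This proves (3).
\end{proof}

\begin{lem}\label{lem:inside}
Suppose that a core is applied to $(M,s)$, and let $c$ be one of its vertices.
\begin{enumerate}
\item Suppose that $c$ is not the root, $U_c\neq\emptyset$ and $j\in(M\cap\bar A_c)\setminus U_c$. Then there are siblings $e,e'$, with $c$ in the subtree of $e$ and $y_{e'}\notin\bar A_e$, such that every $i\in U_c$ has an $i$-chain from $j$ to $y_{e'}$ with at most $L+1$ steps.
\item If $i$ is in the remainder of $c$ and $j\in(M\cup\{s\})\setminus\{0\}$ is not, there is an $i$-chain from $j$ to $y_c$ with at most $L+2$ steps.
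\end{enumerate}
\end{lem}
\begin{proof}
For (1), let $e$ be the first vertex on the path from the root to $c$ with $j\notin U_e$. Since $j\in\bar A_e$, it lies in $\bar A_{e'}$ for an earlier sibling $e'$. As $U_e\neq\emptyset$, the vertex $e$ is on no cycle, so the ordering gives $y_{e'}\notin\bar A_e$. As $U_e$ is disjoint from $\bar A_{e'}$, Lemma~\ref{lem:closure}(1) gives the chain.

For (2), note that $i\in A_c\setminus\{y_c\}$, and assume $j\neq y_c$. If $j\in\bar A_e$ for a child $e$ of $c$, go to $y_e$ by Lemma~\ref{lem:closure}(1) and then to $y_c$ by (C3). At the root the only other case is $j=s$, which takes one step by (C3). At a nonroot vertex, any $j\notin A_c$ takes one step. In the remaining case $j\in(M\cap\bar A_c)\setminus U_c$. Then (1) leads to a node outside $A_c$, and one more step leads to $y_c$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:plan}}

Property (P3) follows from (C2) and Proposition~\ref{prop:tests}(3). Put $\rho_1=\tau\log^2p$.

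\paragraph{Property (P1).}
For a down vertex $(U,t)$, let $\ell(U,t)$ be the least number such that, for all $i\in U$ and $j\in V\setminus U$, some $i$-chain with at most that many steps leads from $j$ to $t$ or to $0$. At the root, $\ell=0$. We show that each round increases $\ell$ by $O(L)$, however long its route is.

Let $i\in M_m$ and $j\notin M_m$. We first lead $j$ to $0$ or to some $x_l$ with $l<m$. This takes at most $\ell(S_0,x_0)$ steps if $j\notin S_0$, and one step if $j\in S_l\setminus M_{l+1}$. If $j\in M_l\setminus S_l$, it takes at most $L+2$ steps by Lemma~\ref{lem:inside}(2). Next, $i\in K_{x_l}(u)$ for all $l<m$. Coherence of the route therefore gives an $i$-chain from $x_l$ to $x_{m-1}$ with at most $L$ steps. Thus
\[
\ell(M_m,x_{m-1})\leq\ell(S_0,x_0)+2L+2.
\]
By Lemma~\ref{lem:inside}(2), every remainder created in the round, including $S_m$, has $\ell\leq\ell(S_0,x_0)+3L+4$.

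The other children of $(S_{m-1},x_{m-1})$ need at most one more step. Indeed, two nodes sent to different children are separated by $x_{m-1}$ or by $0$. For the child $(S_{m-1}\cap O_m,0)$, we also use that $0$ separates its nodes from $x_{m-1}\notin O_m$.

The division of a leaf into $F$-classes costs one step in total. Nodes in different classes are separated by some $f\in F$, and $f$ is outside the leaf. We conclude that $\ell\lesssim L\log p$ throughout the plan. Now \eqref{eq:chain} and Lemma~\ref{lem:local} give (P1) at rate $O_d(\rho_1)$.

\paragraph{Property (P4).}
Let $c$ be an up vertex with $U_c\neq\emptyset$, created by applying a core to $(M,s)$. Call $j\in V$ \emph{hidden} if $j\notin M$ or $j\in\bar A_c\setminus U_c$. To a hidden $j$ we associate a node $z$ and a vertex $e$. If $j\notin M$, let $z=s$, and let $e$ be the child of the root of the core whose subtree contains $c$. Otherwise take $e$ and $z=y_{e'}$ from Lemma~\ref{lem:inside}(1). In both cases $z\notin\bar A_e\supset\bar A_c$, and $I(y_e;z)\leq2\tau$ by (C2). By \eqref{eq:chain},
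\begin{equation}\label{eq:hidden}
I(i;j|C)\leq I(i;z|C)+O_d(\rho_1)\qquad\text{for }i\in U_c,\ |C|\leq d+1.
\end{equation}
For $T\subset U_c$ with $|T|\leq d$, the chain rule, \eqref{eq:hidden} and Lemma~\ref{lem:closure}(2) give
\begin{equation}\label{eq:indep}
I(T;j)\leq I(T;z)+O_d(\rho_1)\leq I(y_e;z)+I(T;z|y_e)+O_d(\rho_1)\lesssim\rho_1.
\end{equation}
The tail of any down ancestor of $c$ lies outside $M$, so \eqref{eq:indep} gives (P4).

\paragraph{Property (P2).}
Let $i\in U_c$, $j\in V\setminus U_c$ and $|T|\leq d-1$. If $j\notin\bar A_c$, then $I(i;j|y_c,T)\lesssim\rho_1$ by Lemma~\ref{lem:closure}(2). Otherwise $j$ is hidden, and \eqref{eq:hidden} reduces this case to the previous one. By Lemma~\ref{lem:local}, $y_c$ screens $U_c$ at rate $O_d(\rho_1)$. This is (P2) if $y_c\in U_c$.

If $y_c\notin U_c$, then $y_c$ is hidden. For sets $T\subset U_c$ and $T'\subset V\setminus U_c$ of size at most $d$, \eqref{eq:indep} gives
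\[
I(T;T')\leq I(T;y_c)+I(T;T'|y_c)\lesssim\rho_1.
\]
By \eqref{eq:absorb} and Lemma~\ref{lem:local}, $o_c=0$ screens $U_c$ at rate $O_d(\rho_1)$.\qed

\section{Proof of Lemma~\ref{lem:sum}}\label{app:sum}

Give weight one to the vertices of the plan at which a node is placed. Let $h_a=H(v_a|Y_a,t_a)$ at these vertices and $h_a=0$ at the others. With $U_\bot=\emptyset$ and $o_\bot=0$, define
\[
\Phi(a,b)=H(U_a\setminus U_b\,|\,t_a,o_b).
\]
Fix a segment $(a,b)$ of weight $w=|U_a\setminus U_b|\geq1$. Write $\succeq$ for an inequality that holds up to an error $O_d(\rho w)$. All sets below have size at most $w+O(d)$.

\paragraph{Step 1.}
If $c\neq a$ is an allowed splitting vertex of $(a,b)$, then $\Phi(a,b)\succeq\Phi(a,c)+\Phi(c,b)$.

Let $Z=U_a\setminus U_c$ and $Z'=U_c\setminus U_b$. Apart from the dummy node, $Z\cup\{t_a\}$ lies outside $U_c$ and $Z'\cup\{o_b\}$ lies inside. If $c$ is down, then
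\[
\Phi(a,b)=H(Z|t_a,o_b)+H(Z'|Z,t_a,o_b)\succeq H(Z|t_a)+H(Z'|t_c,o_b).
\]
The first term loses at most $I(o_b;t_c)+I(o_b;Z,t_a|t_c)$, and the second at most $I(Z',o_b;Z,t_a|t_c)$. These are bounded by (P4) and (P1). If $c$ is up, then
\[
\Phi(a,b)=H(Z'|t_a,o_b)+H(Z|Z',t_a,o_b)\succeq H(Z'|o_b)+H(Z|t_a,o_c).
\]
The losses are at most $I(o_c;t_a)+I(Z',o_b;t_a|o_c)$ and $I(Z',o_b;Z,t_a|o_c)$. These are bounded by (P4) and (P2).

\paragraph{Step 2.}
If $b$ is a child of $a$ or $b=\bot$, then $\Phi(a,b)\succeq h_a+\sum_e\Phi(e,\bot)$, where $e$ ranges over the children of $a$ other than $b$.

Expand $\Phi(a,b)$ by the chain rule, taking first the up children, then $v_a$, and then the down children. In the term of an up child $e$, we remove the conditioning. The loss is the information between $U_e$ and the conditioning variables. By \eqref{eq:move}, \eqref{eq:absorb} and (P2), the set of each up child can be replaced by its output in this information, and (P3) bounds what is left. In the term of $v_a$, (P2) lets us replace the set of each up child by its output, which gives $h_a$. In the term of a down child $e$, all conditioning variables lie outside $U_e$, so (P1) lets us replace them by $t_e$. There are at most $d+2$ children, so the total error is $O_d(\rho w)$.

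\paragraph{Step 3.}
Split $(a,b)$ at $c$. Apply Step 1 at $c$ and at $c'$, omitting it when $c=a$ or $c'=b$ respectively, and apply Step 2 to $(c,c')$. Both steps are trivial for segments of weight zero, where $\Phi=0$. We find that $\Phi(a,b)$ is at least $h_c$ plus the sum of $\Phi$ over the resulting segments, up to an error $O_d(\rho w)$.

Now recurse as in Lemma~\ref{lem:split}, starting from the whole plan, for which $\Phi=H(V)$. The segments at one level are disjoint, so each of the $\lambda$ levels contributes an error $O_d(\rho p)$.\qed

\section{Concentration}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. We use the inequality \cite{BM}
\begin{equation}\label{eq:hel}
\KL(P\|Q)\leq\Big(2+\log\max_x\frac{P(x)}{Q(x)}\Big)h^2(P,Q).
\end{equation}
For a distribution $Q$ on $\X^J$, let $\mathcal{L}(Q)=-\frac1n\sum_k\log Q(X^{(k)}_J)$, where $X^{(1)},\dots,X^{(n)}$ are the samples. Since $\mathrm{E}\sqrt{Q(X_J)/P_J(X_J)}\leq\exp(-h^2(P_J,Q)/2)$, Markov's inequality shows that, for a fixed $Q$, with probability at least $1-\delta/N$,
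\begin{equation}\label{eq:lik}
\mathcal{L}(Q)-\mathcal{L}(P_J)\geq h^2(P_J,Q)-\tfrac2n\log(N/\delta).
\end{equation}

For a cover $\mu=(J_1,J_2)$, let $Q_\mu$ be the product of the smoothed tables of $J_1$ and of $J_2\setminus J_1$ given $J_1\cap J_2$. It is determined by $\mu$ and two tables of counts. So it belongs to a list of at most $N$ distributions that does not depend on the data. With probability at least $1-\delta$, \eqref{eq:lik} holds for the whole list.

Among the distributions with $\kappa(\mu)=0$, the smallest value of $\mathcal{L}$ is $\hat H(J)+\hat\kappa(\mu)$, and it is attained by the unsmoothed tables. Smoothing multiplies each entry by at least $1-1/n$. Hence
\[
\mathcal{L}(Q_\mu)\leq\hat H(J)+\hat\kappa(\mu)+4/n,\qquad\mathcal{L}(P_J)\geq\hat H(J)+\hat\kappa(\mu_0).
\]
Also $Q_\mu\geq n^{-2}|\X|^{-(d+2)}$. So \eqref{eq:hel} and \eqref{eq:lik} give
\[
\hat\kappa(\mu)-\hat\kappa(\mu_0)\geq\KL(P_J\|Q_\mu)/\Lambda-\eta.
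\]
Since $Q_\mu$ satisfies the conditional independence described by $\mu$, we have $\KL(P_J\|Q_\mu)\geq\kappa(\mu)$, which proves (1). For (2), take $\mu=\mu_0=(S,S\cup\{v\})$ and use the chain rule for KL divergence.
\end{proof}

\end{document}
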